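# Firing Rate Models as Associative Memory: Stable Retrieval at Arbitrary Gain and Optimal Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A firing rate network acts as an associative memory when one synaptic matrix makes many prescribed activity patterns stable equilibria. Betteti, Baggio, Bullo and Zampieri constructed such a matrix for binary patterns with exactly equal sparsity and overlaps, provided that the activation function has small slope at both activity levels. We show that asymmetric synapses remove both restrictions. For patterns in general position, a stabilizing matrix exists whatever the two slopes are, except in two explicit degenerate cases where no matrix stores even two memories. The number of memories that we store is optimal up to an additive constant. For $n$ neurons and independent random patterns of activity $p$, we determine the capacity to within four memories. When the activation function is steep at one or both levels, it equals $\kappa n-(1+o(1))\sqrt{2p(1-p)n\log n}$, where $\kappa$ is $1-p$, $p$ or $\min\{p,1-p\}$ according to which levels are steep.

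## 1 Introduction

The description of memories as attractors of a recurrent network goes back to Amari (1972) and Hopfield (1982, 1984). Hebbian synapses store nearly orthogonal patterns. The pseudo-inverse rule (Personnaz, Guyon & Dreyfus, 1985) and the eigenstructure method (Li, Michel & Porod, 1989) extend storage to correlated patterns, and Gardner (1988) asked how many patterns the best weights can store. When neurons are binary or saturated, stability follows from the fixed point conditions with a margin. When they respond in a graded way, stability is a separate requirement: each memory has its own Jacobian, and a single synaptic matrix must make all of them Hurwitz.

For firing rate models, Betteti, Baggio, Bullo & Zampieri (2024) generalized a prescription of Dayan & Abbott (2005, Section 7.4) to arbitrary activation functions. Their covariance-based matrix assigns equally sparse and equally correlated memories as equilibria, which are stable under an upper bound on the slopes of the activation function. They leave the capacity for random memories as a question for future work. Festa, Hennequin & Lengyel (2014) stabilized unsaturated analog memories by numerical optimization. Schönsberg, Roudi & Treves (2021) computed the fixed point capacity of threshold-linear networks by the replica method. Cohen & Lengyel (2025) studied graded patterns stored by minimum-norm weights. Using random matrix approximations, they found a critical load for stability that lies below the fixed point capacity and may vanish. Recent certificates for asymmetric networks (Retnaraj et al., 2026) concern a unique equilibrium. To our knowledge, the largest number of memories that can be made stable at prescribed unsaturated firing rates has not been determined.

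This paper makes two main contributions for memories with two activity levels: (i) a synaptic design that assigns and stabilizes them with no bound on the slopes and no prescribed sparsity or overlaps, and (ii) matching impossibility results, which give the capacity. Our first theorem covers memories in general position. The second gives a necessary and sufficient condition for memories in which every neuron has a duplicate. The third determines the capacity for random memories. The designs perturb a high-gain feedback loop whose transfer function vanishes identically. This idea comes from output feedback pole placement (Leventides & Karcanias, 1995; Rosenthal, Schumacher & Willems, 1995; Wang, 1996), and Ghosh & Wang (2000) used it for several generic plants at once. Those genericity results do not apply here, since all our plants are built from the same binary patterns and two slopes. We use this structure to reach the optimal load. All theorems are proved in the Appendix.

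*Notation:* $\mathbf 1$ is a vector of ones, $I$ is the identity matrix, and $u\circ v$ is the entrywise product. We write $z-A$ for $zI-A$. Real subspaces are complexified when needed, and $\perp$ always refers to the bilinear form $u^\top v$. A property is *generic* if it holds outside a proper algebraic subset. Since our Jacobians have the form $-I+A$, we call $z\in\mathbb C$ *unstable* if $\operatorname{Re}z\ge1$. A nonzero polynomial is *stable* if it has no unstable root.

## 2 Flat vs. steep activity levels

We study the firing rate model

$$\dot x(t)=-x(t)+\Phi(Wx(t)),\qquad W\in\mathbb R^{n\times n}.\tag{FR}$$

**Assumption 1 (Activation function and operating point).** We have $\Phi(x)_i=\phi(x_i)$, with $\phi$ continuous, non-negative and weakly increasing. Two currents $\mathrm I_0<\mathrm I_1$ are given, $\phi$ is continuously differentiable near both, and the rates $x_k:=\phi(\mathrm I_k)$ satisfy $x_0<x_1$.

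This assumption is in force throughout. For $k\in\{0,1\}$ set

$$\alpha:=\frac{\mathrm I_1-\mathrm I_0}{x_1-x_0},\qquad b:=\mathrm I_0-\alpha x_0,\qquad d_k:=\phi'(\mathrm I_k),\qquad a_k:=\alpha d_k .$$

Level $k$ is *flat* if $a_k<1$ and *steep* if $a_k\ge1$. Thus a level is steep when the tangent to $\phi$ there is at least as steep as the chord joining the two levels.

To prototypical memories $\xi^1,\dots,\xi^P\in\{0,1\}^n$ we associate retrievable memories, input currents and gain matrices:

$$\bar\xi^\mu:=x_0\mathbf 1+(x_1-x_0)\xi^\mu,\qquad h^\mu:=\alpha\bar\xi^\mu+b\mathbf 1,\qquad D_\mu:=\operatorname{diag}\big(d_0\mathbf 1+(d_1-d_0)\xi^\mu\big).$$

Then $\Phi(h^\mu)=\bar\xi^\mu$. We say that $W$ *stores* the memories if, for every $\mu$,

$$W\bar\xi^\mu=h^\mu\qquad\text{and}\qquad -I+D_\mu W\ \text{ is Hurwitz}.\tag{1}$$

In that case each $\bar\xi^\mu$ is a locally exponentially stable equilibrium of (FR). If $d_0,d_1>0$ the converse also holds, because $\mathrm I_k$ is the only preimage of $x_k$. If a slope vanishes, we regard the currents as part of the specification, as in the design of Betteti et al. (2024).

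The operating point is *degenerate* if one of the following holds:

- **(D1)** $a_0=a_1\ge1$;
- **(D2)** $d_0\mathrm I_0=\zeta x_0$ and $d_1\mathrm I_1=\zeta x_1$ for some $\zeta\ge1$.

## 3 Stable equilibria assignment through synaptic weights

### 3.1 Design techniques

The *signature* of neuron $i$ is the vector $(1,\xi^1_i,\dots,\xi^P_i)\in\mathbb R^{P+1}$. A set of neurons is *$j$-generic* if it contains $P+3$ neurons, any $j$ of which have linearly independent signatures.

**Assumption 2 (Memories in general position).**

1. The signatures span $\mathbb R^{P+1}$, even after any one neuron is deleted.
2. If some level is steep, the set of all neurons is $(P+1)$-generic.
3. For each steep level $k$ and each $\mu$, the set $\{i:\xi^\mu_i\ne k\}$ is $P$-generic.

These are rank conditions only. Section 4 shows that random memories satisfy them essentially up to the point where the sets involved become too small.

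**Theorem 1 (Stable equilibria assignment at arbitrary gain).** *Suppose that the operating point is not degenerate and that the memories satisfy Assumption 2. Then some $W\in\mathbb R^{n\times n}$ stores them. In particular, every $\bar\xi^\mu$ is a locally exponentially stable equilibrium of (FR).*

When the slopes are positive and distinct, the matrix has the form

$$W_\varepsilon=W_0+E_\varepsilon+\Big(\varepsilon^{-3}w+\sum_{\nu=0}^P\sigma_\nu r_\nu\Big)c^\top,\tag{2}$$

$$E_\varepsilon=\varepsilon\,(w_1o_1^\top+w_2o_2^\top)+\varepsilon^2\sum_{\nu=1}^Pr_\nu g_\nu^\top+\varepsilon^3\sum_{\nu=0}^Pr_\nu f_\nu^\top ,\tag{3}$$

with $\varepsilon>0$ small. The matrix $W_0$ assigns the equilibria. The remaining terms annihilate every $\bar\xi^\mu$ and provide stability. They are specified in the Appendix by generic choices and linear equations.

### 3.2 The covariance-based case of Betteti et al.

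Theorems 1 and 2 of Betteti et al. (2024) give (1) when $\mathbf 1^\top\xi^\mu=pn$, $\xi^{\mu\top}\xi^\nu=p^2n$ for $\mu\neq\nu$, and

$$\max\{d_0,d_1\}\max\{\alpha,\gamma\}<1,\qquad \gamma:=\frac{p\mathrm I_1+(1-p)\mathrm I_0}{px_1+(1-p)x_0}.\tag{4}$$

Their appendix allows other values of the common overlap. All their stability conditions force both levels to be flat.

**Remark 1 (The low-gain regime).** Under (4), linear independence of $\mathbf 1,\xi^1,\dots,\xi^P$ is enough for storage. This includes the memories above, for which $\mathbf 1$ and the $\xi^\mu-p\mathbf 1$ are orthogonal. Indeed, take $W=\alpha I+\mathbf 1\ell^\top$ with $\ell^\top\mathbf 1=\gamma-\alpha$ and $\ell^\top\xi^\mu=p(\gamma-\alpha)$, so that $W\bar\xi^\mu=h^\mu$. In the basis $(\mathbf 1-\xi^\mu,\xi^\mu)$ of the plane spanned by these two vectors, $W$ is self-adjoint for the weights $(1-p,p)$ and has eigenvalues $\alpha,\gamma$. The eigenvalues of $D_\mu W$ on this plane are therefore real and at most the left side of (4). Its other eigenvalues belong to $\{a_0,a_1\}$.

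### 3.3 A circuit reading of the design

The strong loop $wc^\top$ in (2) is balanced: under $W_0$, a signal injected along $w$ gives zero response along $c$, near every memory. The weak connections $r_\nu f_\nu^\top$ disturb this balance. Near memory $\mu$ their effect is weighted by the neuronal gains $D_\mu$, and we arrange that $c^\top D_\mu r_\nu=\delta_{\mu\nu}$. Among the connections indexed by memories, only those of memory $\mu$ are then amplified. The fixed matrix thus contains $P$ feedback controllers, and the gains select the right one.

### 3.4 When no synaptic matrix works

If some level is steep, let

$$m^\mu:=\min_{k\text{ steep}}\#\{i:\xi^\mu_i\neq k\}.$$

**Proposition 1 (Obstructions to storage).** *Suppose that $W$ stores $P\ge2$ affinely independent memories.*

1. *The operating point is not degenerate.*
2. *If some level is steep, then $m^\mu\ge P-1$ for every $\mu$.*
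3. *If $W$ is symmetric and $b\ne0$, all memories have the same number of ones. If $W$ is symmetric, $d_0,d_1>0$, and two memories have the same number of ones, then $1/a_0+1/a_1>2$.*

The only size requirement that Assumption 2 places on a steep design is $m^\mu\ge P+3$, which is within four of the necessary bound. Part 3 shows that Theorem 1 fails for symmetric matrices.

### 3.5 Existence of a design for redundant memories

Let $X:=[\bar\xi^1,\dots,\bar\xi^P]$ and $H:=[h^1,\dots,h^P]$. Call $z\in\mathbb C$ a *fixed mode* if $D_\mu H\eta=zX\eta$ for some $\mu$ and some $\eta\in\mathbb C^P$ with $X\eta\ne0$. A fixed mode is an eigenvalue of $D_\mu W$ whenever $WX=H$. For structured memories, which may be far from general position, duplication of neurons makes this the only obstruction.

**Theorem 2 (Exact condition for redundant memories).** *Let $d_0,d_1$ be positive and distinct. Suppose that $\mathbf 1,\xi^1,\dots,\xi^P$ are linearly independent and that every neuron shares its signature with another neuron. Then the memories can be stored if and only if there is no unstable fixed mode.*

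**Remark 2 (Two structured families).** The deterministic memories of Betteti et al. (2024, Appendix) consist of one block of neurons active in all memories and one private block for each memory. Suppose that each block has at least two neurons, $b\neq0$, $0<a_0<1\le a_1$, and (D2) fails. The fixed mode equation reads

$$(z-\alpha D_\mu)X\eta=b(\mathbf 1^\top\eta)D_\mu\mathbf 1.\tag{5}$$

For unstable $z\ne a_1$, it forces $X\eta\in\operatorname{span}\{\mathbf 1,\xi^\mu\}$. Then $X\eta$ is a multiple of $\bar\xi^\mu$, which gives (D2). For $z=a_1$, the active neurons give $\mathbf 1^\top\eta=0$ and the inactive blocks give $\eta_\nu=0$ for $\nu\ne\mu$, so $\eta=0$. These memories can therefore be stored however large $a_1$ is.

In contrast, take $\xi^1=(1,1,0,0)$, $\xi^2=(1,0,1,0)$ and $\xi^3=(0,1,1,0)$, with all entries repeated equally often. These are equally sparse and equally correlated. Since $\xi^1-\xi^2$ is supported on the active set of $\xi^3$, the number $a_1$ is a fixed mode. Some hypothesis beyond linear independence is thus needed in Theorem 1.

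## 4 Capacity analysis

Fix the operating point and $p\in(0,1)$. Let $\xi^1,\xi^2,\dots\in\{0,1\}^n$ have independent entries, each equal to one with probability $p$. The *capacity* $P^\star$ is the supremum of those $P$ for which some matrix stores $\xi^1,\dots,\xi^P$. If some level is steep, define

$$P^\circ:=\max\{P:\ m^\mu\ge P\text{ for all }\mu\le P\},\qquad 
\kappa:=\begin{cases}1-p,&a_0<1\le a_1,\\ p,&a_1<1\le a_0,\\ \min\{p,1-p\},&a_0,a_1\ge1.\end{cases}$$

**Theorem 3 (Optimal capacity for stable retrieval).** *The following statements hold with probability tending to one as $n\to\infty$.*

1. *If the operating point is not degenerate and some level is steep, then $P^\circ-3\le P^\star\le P^\circ+1$, and*
$$P^\star=\kappa n-(1+o(1))\sqrt{2p(1-p)\,n\log n}.$$
2. *If the operating point is not degenerate and both levels are flat, then $n-2\le P^\star\le n$ when $b\ne0$. When $b=0$, the matrix $\alpha I$ stores every binary pattern.*
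3. *If the operating point is degenerate, then $P^\star\le1$.*

Away from degeneracy, the limiting load depends on which levels are steep and not on how steep they are. A steep high level, for instance, leaves a capacity of one memory per inactive neuron.

## 5 Illustrative examples

We use the values $p=0.2$, $\mathrm I_0=-0.3$ and $\mathrm I_1=0.9$ from Betteti et al. (2024, Section 5).

### 5.1 Rectified activation functions

Let $\phi(\mathrm I)=\max\{0,\tanh(\rho(\mathrm I-\mathrm I^\star))\}$ with $\mathrm I_0<\mathrm I^\star<\mathrm I_1$. Then $x_0=d_0=0$, and the operating point is non-degenerate exactly when $d_1\mathrm I_1<x_1$. Condition (4) requires the stronger inequality $d_1(\mathrm I_1-\mathrm I_0)<x_1$.

For $\rho=4.8$ and $\mathrm I^\star=0.6$ we have $a_1\approx1.30$ and $d_1\mathrm I_1/x_1\approx0.97$. Thus (4) fails, yet the capacity is $(0.8-o(1))n$. For $\mathrm I^\star=0.8$ we have $d_1\mathrm I_1/x_1\approx7.75$. The instability reported by Betteti et al. at this point cannot be cured by any synaptic matrix that assigns the same currents.

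### 5.2 Sigmoidal and convex activation functions

Let $\phi(\mathrm I)=1/(1+e^{2-4\rho(\mathrm I-\mathrm I^\star)})$. Condition (D2) fails because $\mathrm I_0<0<x_0$. The slopes agree only when the currents are symmetric about the inflection point, and then both levels are flat, so (D1) fails too. The capacity is therefore at least $(0.2-o(1))n$ for every $\rho>0$ and every $\mathrm I^\star$. At $\rho=4.8$ and $\mathrm I^\star=0.8$, where covariance-based retrieval fails, we have $a_0<1$ and $a_1\approx12$, and the capacity is $(0.8-o(1))n$.

For a strictly convex function such as $\phi(\mathrm I)=\log(1+e^{\mathrm I})$, we always have $a_0<1<a_1$, so (4) holds for no choice of currents. With the values above, Theorem 3 again gives capacity $(0.8-o(1))n$.

## 6 Conclusion

Small slopes and exact pattern statistics are unnecessary for stable storage in firing rate models. For memories in general position, the limits are two algebraic degeneracies and a count of neurons, and our design meets the latter up to an additive constant.

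The results concern local stability with unconstrained weights, self-couplings included. Our matrices are in general asymmetric, are not produced by a local learning rule, and can have very large entries. We give no estimate of the basins of attraction, and the energy argument for global convergence in symmetric networks does not apply. The capacity under a bound on the weights, or with basins of prescribed size, remains open.

## Appendix

### On the geometry of the memories

Let $\Pi_1:=\operatorname{diag}(\xi^\mu)$ and $\Pi_0:=I-\Pi_1$, so that $D:=D_\mu=d_0\Pi_0+d_1\Pi_1$. We drop the index $\mu$ when one memory is fixed. Put

$$T:=\operatorname{span}\{\mathbf 1,\xi^1,\dots,\xi^P\},\quad \mathcal X:=\operatorname{Im}X,\quad \mathcal H:=\operatorname{Im}H,\quad U:=\operatorname{span}\{\Pi_0\mathbf 1,\Pi_1\mathbf 1\}.$$

Under Assumption 2 we have $\dim T=P+1$, and hence

$$T=\mathcal X\oplus\mathbb R\mathbf 1=\mathcal H\oplus\mathbb R\mathbf 1,\qquad U\cap\mathcal X=\mathbb R\bar\xi^\mu,\qquad U\cap\mathcal H=\mathbb Rh^\mu.\tag{6}$$

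We fix $o\in\mathcal X^\perp$ with $o^\top\mathbf 1=1$, so that $T\cap o^\perp=\mathcal X$.

The space $T^\perp$ consists of the linear relations among the signatures. By Assumption 2.1 each signature is a combination of the others, so a generic $c\in T^\perp$ has no zero entry. The vectors of $T$ that vanish on $j$ neurons with independent signatures form a space of dimension $P+1-j$. Assumption 2.3 therefore gives

$$T\cap\operatorname{Im}\Pi_k=\mathbb R\,\Pi_k\mathbf 1\qquad\text{for each steep level }k.\tag{7}$$

**Lemma 1 (Absence of unstable fixed modes).** *Under the hypotheses of Theorem 1, let $d_0\ne d_1$ and let $z$ be unstable. If $t\in T$ and $(z-\alpha D)t\in U$, then $t\in U$. Moreover, $z$ is not a fixed mode.*

*Proof.* The vector $t$ is constant on each level $j$ with $a_j\neq z$. At most one level $k$ has $a_k=z$, and such a level is steep. In that case, subtracting a multiple of $\mathbf 1$ from $t$ gives a vector in $T\cap\operatorname{Im}\Pi_k$, and (7) yields $t\in U$.

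If $z$ were a fixed mode, (5) would now give $X\eta\in U\cap\mathcal X$. By (6), $Dh^\mu=z\bar\xi^\mu$, which is (D2). ∎

### The obstructions to storage

*Proof of Proposition 1.* The differences $\xi^\mu-\xi^\nu$ span a space $V$ of dimension $P-1\geq 1$, and (1) gives $Wv=\alpha v$ on $V$. Under (D1), $DWv=a_0v$ on $V$. Under (D2), $DW\bar\xi^\mu=\zeta\bar\xi^\mu$. Both contradict (1).

If $k$ is steep and fewer than $P-1$ neurons have $\xi^\mu_i\ne k$, some nonzero $v\in V$ vanishes on all of them. Then $DWv=a_kv$, again contradicting (1).

Let $W$ be symmetric. The identity $\bar\xi^{\nu\top}h^\mu=\bar\xi^{\mu\top}h^\nu$ gives $b\,\mathbf 1^\top(\xi^\mu-\xi^\nu)=0$. If $d_0,d_1>0$, then $DW$ is similar to $D^{1/2}WD^{1/2}$, so $D^{-1}-W$ is positive definite. For two equally sparse memories, $v=\xi^\mu-\xi^\nu$ has the same number $j\geq1$ of nonzero entries on each level of $\xi^\mu$. Hence $2j\alpha=v^\top Wv<j/d_0+j/d_1$. ∎

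### Equal or vanishing slopes

We first prove Theorem 1 in two elementary cases. For any numbers with $\ell_0x_0+\ell_1x_1=b$, linear independence provides $\ell\in\mathbb R^n$ with $\ell^\top(\mathbf 1-\xi^\mu)=\ell_0$ and $\ell^\top\xi^\mu=\ell_1$ for all $\mu$. Let $Q$ be the orthogonal projector onto $\mathcal X^\perp$. As in the eigenstructure method, set

$$W=\alpha I+\mathbf 1\ell^\top-\omega Q,\qquad\omega\ge0 .$$

Then $WX=H$.

If $d_0=d_1$, non-degeneracy gives $a_0<1$. Take $\omega=0$ and $\ell_0+\ell_1=0$. Then $\mathbf 1\ell^\top$ is nilpotent, and $a_0$ is the only eigenvalue of $DW$.

Now let $d_k>0=d_{1-k}$, and let $J:=\{i:\xi_i^\mu=k\}$. The nonzero eigenvalues of $DW$ are eigenvalues of $d_kW_{JJ}$. If $x_{1-k}>0$, choose $\ell_k=0$. Otherwise $k=1$ and $x_0=0$, so $\ell_1=b/x_1$, and $d_1(\alpha+\ell_1)=d_1\mathrm I_1/x_1<1$ because (D2) fails.

If $k$ is flat, take $\omega=0$. The eigenvalues of $d_kW_{JJ}$ are among $a_k$ and $d_k(\alpha+\ell_k)$, and both are below one.

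If $k$ is steep, take $\omega$ large. The kernel of the positive semidefinite matrix $Q_{JJ}$ corresponds to the vectors of $\mathcal X$ supported in $J$. By (6) and (7), it is trivial if $x_{1-k}>0$, and then the symmetric part of $W_{JJ}$ is negative definite for large $\omega$. If $x_{1-k}=0$, the kernel is spanned by $\mathbf 1_J$, an eigenvector of $d_1W_{JJ}$ with eigenvalue $d_1\mathrm I_1/x_1<1$. The remaining eigenvalues are those of the compression to $\mathbf 1_J^\perp$, whose symmetric part is negative definite for large $\omega$. One value of $\omega$ serves all memories. ∎

In the rest of the proof of Theorem 1, its hypotheses hold and **$d_0,d_1$ are positive and distinct**.

### The memory-dependent feedback

Let $c\in T^\perp$ have no zero entry, and put

$$L:=(c\circ T)^\perp=\{v:\ c\circ v\in T^\perp\},\qquad \pi(z):=(z-a_0)(z-a_1).$$

Note that $\mathbf 1\in L$. The vectors $c,D_1c,\dots,D_Pc$ form a basis of $c\circ T$. We may therefore choose $r_0,\dots,r_P$ such that, for $\mu,\nu\ge1$,

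$$c^\top r_0=-\frac1{\alpha d_0d_1},\qquad c^\top D_\mu r_0=0,\qquad c^\top r_\nu=0,\qquad c^\top D_\mu r_\nu=\delta_{\mu\nu}.$$

**Lemma 2 (The high-gain limit).** *Suppose that $W_0X=H$ and $\operatorname{Im}(W_0-\alpha I)\subseteq L$. Set $A_\mu:=D_\mu W_0$ and $R_\mu(z):=(z-A_\mu)^{-1}D_\mu$. In (2) and (3), let $w,w_1,w_2\in L$, let all $o_j,f_\nu,g_\nu$ belong to $\mathcal X^\perp$, and assume that*

$$g_\mu^\top D_\mu w=0,\qquad g_\mu^\top A_\mu x=0\quad\text{for all }x\in c^\perp.\tag{8}$$

*Put $\tau_{\mu j}:=g_\mu^\top D_\mu w_j$. Then $W_\varepsilon X=H$, and as $\varepsilon\to0$ the characteristic polynomial of $D_\mu W_\varepsilon$ converges to*

$$\chi_\mu(z)=\frac{\det(z-A_\mu)}{\pi(z)}\Big[\pi(z)-\sigma_0-\sigma_\mu z-\big(f_0+zf_\mu+\tau_{\mu1}o_1+\tau_{\mu2}o_2\big)^\top R_\mu(z)w\Big].\tag{9}$$

*If every $\chi_\mu$ is stable, then $W_\varepsilon$ stores the memories for all small $\varepsilon>0$.*

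*Proof.* All the row vectors in (2) and (3) annihilate $\mathcal X$, so $W_\varepsilon X=H$. Fix $\mu$, and fix $z\notin\{0,a_0,a_1\}$ outside the spectrum of $A$.

Since $\Pi_kc\in L^\perp$, we have $c^\top\Pi_kA=a_kc^\top\Pi_k$. It follows that

$$c^\top R=\sum_{k=0}^1\frac{d_k}{z-a_k}\,c^\top\Pi_k=\frac{z\,c^\top D-\alpha d_0d_1\,c^\top}{\pi}.$$

Hence $c^\top Rv=0$ for $v\in L$. Also $c^\top Rr_0=1/\pi$, and $c^\top Rr_\nu=\delta_{\mu\nu}z/\pi$ for $\nu\ge1$. Consequently

$$c^\top RE_\varepsilon=\pi^{-1}\big(\varepsilon^2zg_\mu+\varepsilon^3(f_0+zf_\mu)\big)^\top.$$

For $v\in L$ we have $zRv=Dv+ARv$ with $Rv\in c^\perp$. By (8), $g_\mu^\top Rv=g_\mu^\top Dv/z$.

Let $R_\varepsilon:=(z-A-DE_\varepsilon)^{-1}D$. Then $R_\varepsilon=R+RE_\varepsilon R_\varepsilon=R+O(\varepsilon)$, and so

$$g_\mu^\top R_\varepsilon w=\frac\varepsilon z\,(\tau_{\mu1}o_1+\tau_{\mu2}o_2)^\top Rw+O(\varepsilon^2).$$

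Combining these identities gives

$$\varepsilon^{-3}c^\top R_\varepsilon w=\varepsilon^{-3}c^\top RE_\varepsilon R_\varepsilon w\ \longrightarrow\ \pi^{-1}\big(f_0+zf_\mu+\tau_{\mu1}o_1+\tau_{\mu2}o_2\big)^\top Rw .$$

By the matrix determinant lemma,

$$\det(z-DW_\varepsilon)=\det(z-A-DE_\varepsilon)\Big[1-c^\top R_\varepsilon\Big(\varepsilon^{-3}w+\sum_\nu\sigma_\nu r_\nu\Big)\Big],$$

which converges to (9). Monic polynomials of degree $n$ that converge at infinitely many points converge coefficientwise to a monic polynomial of degree $n$. Their roots then converge as well. ∎

We recall some facts about single-input systems. For a matrix $A$ and a vector $v$, let $S:=\operatorname{span}\{v,Av,A^2v,\dots\}$ and $s:=\dim S$. Let $\chi_S$ be the characteristic polynomial of $A|_S$. Then

$$y(z):=\chi_S(z)(z-A)^{-1}v$$

is a polynomial vector of degree $s-1$. Its coefficients are a unit triangular transform of $v,\dots,A^{s-1}v$, so they form a basis of $S$. Thus $f\mapsto f^\top y$ maps the functionals on $S$ onto the polynomials of degree less than $s$. Each eigenspace of $A|_S$ is one-dimensional, and the one for an eigenvalue $z_0$ is spanned by $y(z_0)$. We use this notation with $A=A_\mu$ and $v=D_\mu w$.

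**Lemma 3 (Stabilizing two modes with one output).** *Let $W_0X=H$. Let $S_0\subseteq S\cap T$ be $A$-invariant with $\dim S_0\le2$, and let $\psi$ be the characteristic polynomial of $A|_{S_0}$. Put $q:=o^\top y$. There are a real monic polynomial $B$ of degree $s-\dim S_0+2$ and a real polynomial $\lambda=\lambda_0+\lambda_1z$ such that $\psi B-\lambda q$ is stable.*

*Proof.* Let $\theta$ be the monic greatest common divisor of $\psi$ and $q$. If $\theta(z_0)=0$, the eigenvector $y(z_0)$ lies in $S_0\cap o^\perp\subseteq\mathcal X$. Then $z_0$ is a fixed mode, so $\theta$ is stable by Lemma 1.

Put $j:=s+2-\deg\theta$. The polynomials $\psi/\theta$ and $q/\theta$ are coprime, and $\deg\psi\le2$. Hence some $\lambda$ of degree at most one makes $z^j+\lambda q/\theta$ divisible by $\psi/\theta$. The polynomial $B:=(z^j\theta+\lambda q)/\psi$ is monic of the stated degree, because $\deg(\lambda q)\le s$. Finally, $\psi B-\lambda q=z^j\theta$ is stable. ∎

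### The case of two flat levels

*Proof of Theorem 1 when both levels are flat.* Take any $c\in T^\perp$ without zero entries. Let $W_0=\alpha I+\mathbf 1\ell^\top$, where $\ell^\top\mathbf 1=0$ and $\ell^\top\bar\xi^\mu=b$ for all $\mu$. Set $w=\mathbf 1$, and set all $w_j,o_j,g_\nu$ to zero. Then Lemma 2 applies.

The plane $U$ is $A$-invariant. The vectors $D\mathbf 1$ and $AD\mathbf 1=\alpha D^2\mathbf 1+(\ell^\top D\mathbf 1)D\mathbf 1$ are independent, so $S=U$. In the basis $(\Pi_0\mathbf 1,\Pi_1\mathbf 1)$, the coordinates of $A|_U$, of $D\mathbf 1$ and of the functional $o^\top$ do not depend on $\mu$. Lemma 3 with $S_0=U$ therefore gives one pair $(B,\lambda)$ for all memories, with $B$ quadratic.

Choose $\sigma_0$ and $\sigma_1=\dots=\sigma_P$ so that $\pi-\sigma_0-\sigma_\mu z=B$. Set $f_0=\lambda_0o$ and $f_\mu=\lambda_1o$. Then

$$\pi\chi_\mu=\frac{\det(z-A)}{\psi}\,(\psi B-\lambda q).$$

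On $\mathbb R^n/U$ the matrix $A$ acts as $\alpha D$, so the first factor has its roots in $\{a_0,a_1\}$. Hence $\chi_\mu$ is stable. ∎

### The case of a steep level

Now the base matrix can have many unstable eigenvalues, and one input must reach all of them. This requires a suitable choice of $c$. For $c\in T^\perp$ define

$$K_\mu(z,c):=\{h\in\mathcal H:\ c\circ(z-\alpha D_\mu)h\in T^\perp\}.$$

**Lemma 4 (Choice of the readout).** *If some level is steep, a generic real $c\in T^\perp$ has no zero entry, satisfies $T\cap L=\mathbb R\mathbf 1$, and has $\dim K_\mu(z,c)\le1$ for every $\mu$ and every unstable $z$.*

*Proof.* We work over $\mathbb C$, since a proper complex algebraic subset of $T^\perp$ meets the real points in a proper algebraic subset. For a matrix depending linearly on $c$, an upper bound on the dimension of the kernel holds generically once it holds for one $c$. We test on relations of small support, a device familiar from the theory of discriminants (Gelfand, Kapranov & Zelevinsky, 1994).

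Take the $P+3$ neurons given by Assumption 2.2. Let $\Gamma\subseteq T^\perp$ be the two-dimensional space of relations supported on them. Every nonzero $c\in\Gamma$ has at least $P+2$ nonzero entries, and some $c_*\in\Gamma$ has exactly $P+2$.

Let $\Lambda$ be an invertible diagonal matrix and let $c\in\Gamma\setminus\{0\}$. The map $t\mapsto c\circ\Lambda t$ is injective on $T$, and its values are supported within the support of $c$. Hence

$$\dim\{t\in T:\ c\circ\Lambda t\in T^\perp\}\le2,\quad\text{and this dimension is at most }1\text{ for }c=c_*.\tag{10}$$

With $\Lambda=I$ and $c=c_*$, this proves that $T\cap L=\mathbb R\mathbf 1$ generically. It remains to bound $\dim K$ for a fixed $\mu$.

For $z\notin\{a_0,a_1\}$, let $t_z:=(z-\alpha D)^{-1}\mathbf 1\in U$. These vectors are pairwise non-proportional, since $a_0\neq a_1$. By (6), $t_z\in\mathcal H$ for at most one value $z=z_*$. Let $\Omega:=\mathbb C\setminus\{a_0,a_1,z_*\}$, omitting $z_*$ if it does not exist.

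*Values $z\in\Omega$.* With $\Lambda=z-\alpha D$, the space in (10) contains $t_z\notin\mathcal H$. So $\dim K(z,c)\le1$ for every nonzero $c\in\Gamma$. The algebraic cone $\{c\in T^\perp:\dim K(z,c)\ge2\}$ thus contains no nonzero point of the plane $\Gamma$, and hence has codimension at least two. By the fibre dimension theorem, the algebraic set

$$\{(z,c)\in\Omega\times T^\perp:\ \dim K(z,c)\ge2\}$$

has dimension at most $\dim T^\perp-1$. Its projection to $T^\perp$ lies in a proper algebraic subset. A generic $c$ therefore works for all $z\in\Omega$ at once.

*The value $z=z_*$.* Apply (10) with $c=c_*$.

*The value $z=a_k$ with $k$ steep.* By Assumption 2.3, there are $P+1$ neurons at level $1-k$, any $P$ of which have independent signatures. These signatures lie in a hyperplane. They therefore satisfy a relation $c$, unique up to scale, that involves all of them. For this $c$ we have $c\circ(z-\alpha D)h=(a_k-a_{1-k})\,c\circ h$. If $h\in K(z,c)$, then $c\circ h$ is a multiple of $c$, so $h$ is constant on these neurons. The vectors of $T$ that vanish on them form the line spanned by $\Pi_k\mathbf 1$. Hence $h\in U\cap\mathcal H$, which is a line by (6).

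Intersecting these finitely many generic conditions proves the lemma. ∎

*Proof of Theorem 1 when some level $k$ is steep.* Fix $c$ as in Lemma 4.

**Step 1: the base matrix.** We have $\mathcal X\cap L=\{0\}$ and $\dim L=n-P-1$, and both spaces lie in $c^\perp$. Hence $c^\perp=\mathcal X\oplus L$. Define an oblique version of the pseudo-inverse rule by

$$W_0X=H,\qquad W_0L=0,\qquad W_0c=\alpha c .$$

Since $\mathbf 1\in L$, this gives

$$\operatorname{Im}(W_0-\alpha I)\subseteq L,\qquad (W_0-\alpha I)T\subseteq\mathbb R\mathbf 1,\qquad W_0(c^\perp)=\mathcal H.\tag{11}$$

For a fixed $\mu$, let $M:=(c\circ U)^\perp$. Then $L\subseteq M\subseteq c^\perp$ and $DM=M$. The identities $c^\top\Pi_jA=a_jc^\top\Pi_j$ show that $M$ is $A$-invariant and that

$$\det(z-A)=\pi(z)\det(z-A|_M).\tag{12}$$

**Step 2: a generic $w\in L$ reaches every unstable mode.** Let $Ax=zx$ with $x\in M$ and $z$ unstable. Put $h:=W_0x/z\in\mathcal H$. Then $x=Dh$ and $(z-\alpha D)h=(W_0-\alpha I)x\in L$, so $h\in K(z,c)$. By Lemma 4, the eigenvalue $z$ of $A|_M$ has geometric multiplicity one.

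There is thus, up to scale, one nonzero functional $v^\top$ on $M$ with $v^\top A=zv^\top$ on $M$. Represent it by a vector $v\notin c\circ U$. Since $AL=0$ and $z\ne0$, we have $v\in L^\perp$. So $v=c\circ t$ with $t\in T\setminus U$.

Suppose that $v^\top Dw=0$ for all $w\in L$. Then $Dv\in L^\perp$, and (11) gives $v^\top A=\alpha v^\top D$. Hence $(z-\alpha D)v\in M^\perp$, that is, $(z-\alpha D)t\in U$. This contradicts Lemma 1.

A generic real $w\in L$ therefore has $v^\top Dw\ne0$ for each of the finitely many pairs $(\mu,z)$. Let $S\subseteq M$ be the cyclic subspace generated by $Dw$. An unstable eigenvalue of $A$ on $M/S$ would give such a functional vanishing on $Dw$. Together with (12), this shows that

$$\det(z-A)/(\pi\chi_S)\ \text{ is a stable polynomial.}\tag{13}$$

**Step 3: three spare directions.** Let $T^+:=\Pi_0T+\Pi_1T$. This space contains $T$ and is invariant under $D$ and $D^{-1}$. There are at least $P+3$ neurons at level $1-k$, while $\dim\Pi_{1-k}T\le P$. So $T^+$ has codimension at least three.

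We claim that $L+T^+=\mathbb R^n$. A vector orthogonal to both spaces has the form $c\circ t$ with $t\in T\cap L=\mathbb R\mathbf 1$, so it is a multiple of $c$. But $c\perp T^+$ would imply $c\circ\xi^\mu\in T^\perp$, and then $\xi^\mu\in T\cap L$, which is false.

We can therefore fix $w,w_1,w_2\in L$ that are linearly independent modulo $T^+$ for every $\mu$, with $w$ as in Step 2. The vectors $Dw,Dw_1,Dw_2$ are then also independent modulo $T^+$.

**Step 4: the space $S_0:=S\cap T$ is invariant and has dimension at most two.** Let

$$N:=\{t\in T:Dt\in T\}=(T\cap\operatorname{Im}\Pi_0)\oplus(T\cap\operatorname{Im}\Pi_1),$$

where the equality uses $d_0\ne d_1$. By (11), $At-\alpha Dt\in U$ for $t\in T$. Together with (7), this gives

$$AN\subseteq N,\qquad (A-a_{1-k}I)N\subseteq U .$$

Also by (11), $S\subseteq\mathbb RDw+D\mathcal H$. Let $x=D(\beta w+h)\in S_0$ with $h\in\mathcal H$. Then $\beta w=D^{-1}x-h\in T^+$, so $\beta=0$. Thus $h\in N$ and $x\in N\cap D\mathcal H$. It follows that $S_0=S\cap N$ is $A$-invariant. Moreover $S_0\cap U\subseteq D(\mathcal H\cap U)$, which is a line.

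The map $A-a_{1-k}I$ sends $S_0$ into this line. Its kernel on $S$ has dimension at most one, because $S$ is cyclic. Hence $\dim S_0\le2$.

**Step 5: placing the eigenvalues.** Write $\chi_S=\psi\tilde\chi$, where $\psi$ and $\tilde\chi$ are the characteristic polynomials of $A$ on $S_0$ and on $S/S_0$. The degree $e$ of $\tilde\chi$ is at least one, because $Dw\notin T$.

The vectors $f\in T^\perp$ induce exactly the functionals on $S/S_0$, and this quotient is cyclic with generator $Dw$. Therefore

$$f^\top y=\psi F_f ,$$

where $f\mapsto F_f$ maps $T^\perp$ linearly onto the polynomials of degree less than $e$. Fix a generic $o_2\in T^\perp$, so that $F_{o_2}(0)\ne0$ for every $\mu$. Set $o_1=o$, $f_0=0$ and $\sigma_0=0$. All parameters shared between memories are now fixed.

For each $\mu$, take $B$ and $\lambda$ from Lemma 3. Here $B$ is monic of degree $e+2$. Choose $\sigma_\mu$ so that $\tilde\chi\,(\pi-\sigma_\mu z)-B$ has degree at most $e$. Then choose a number $\tau$ so that subtracting $\tau F_{o_2}$ removes the constant term. What remains equals $zF_f$ for some $f\in T^\perp$. Thus

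$$\tilde\chi\,(\pi-\sigma_\mu z)-\tau F_{o_2}-zF_f=B .$$

Set $f_\mu:=f+\lambda_1o$. By Step 3, there is $g_\mu\perp T^+$ with

$$g_\mu^\top Dw=0,\qquad g_\mu^\top Dw_1=\lambda_0,\qquad g_\mu^\top Dw_2=\tau .$$

This vector lies in $\mathcal X^\perp$. It satisfies (8), because $A(c^\perp)=D\mathcal H\subseteq T^+$. Substituting $Rw=y/\chi_S$ in (9), we obtain

$$\chi_\mu=\frac{\det(z-A)}{\pi\chi_S}\,(\psi B-\lambda q).$$

This polynomial is stable by (13) and Lemma 3. Lemma 2 completes the proof of Theorem 1. ∎

### The result on redundant memories

We use the lemma of Heymann (1968) in its dual form: *if $(C,A)$ is observable and $c^\top$ is a nonzero row of $C$, then $(c^\top,A+KC)$ is observable for some matrix $K$.* The symbols $c,w,r_\nu,W_0$ are chosen afresh below.

*Proof of Theorem 2.* Necessity follows from the definition of a fixed mode. For sufficiency, select one neuron for each distinct signature. Let $w$ be the indicator vector of the selected neurons, and set $G:=[D_1w,\dots,D_Pw]$.

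The vectors $D_\nu\mathbf 1\in T$ are independent, and a vector of $T$ is determined by its entries on the selected neurons. So $G$ has full column rank. On the unselected neurons $G$ vanishes, while every row of $X$ and of $zX-D_\mu H$ still occurs there. Hence $[X,G]$ has full column rank, and so does $[zX-D_\mu H,\ zG]$ for every unstable $z$.

Since $n\ge2(P+1)$, there is a nonzero matrix $C$ with kernel $\operatorname{Im}[X,G]$. Let $c^\top$ be a nonzero row of $C$. The matrices $W_0$ with $W_0X=H$ and $W_0G=0$ form a nonempty affine space, closed under addition of $KC$. Put $A_\mu:=D_\mu W_0$.

The unobservable subspace $O_\mu$ of $(C,A_\mu)$ does not depend on the choice of $W_0$. It contains $D_\mu w\in\ker A_\mu$. It carries no unstable eigenvalue, by the rank statement above. Apply Heymann's lemma on $\mathbb R^n/O_\mu$. Since $D_\mu$ is invertible, some choice of $W_0$ makes $O_\mu$ the unobservable subspace of $(c^\top,A_\mu)$. This is a maximal rank condition, so a generic $W_0$ works for all $\mu$. Fix such a matrix.

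Write $\det(z-A_\mu)=z\chi_u\chi_o$, where $\chi_o$ is the characteristic polynomial on $\mathbb R^n/O_\mu$ and $\chi_u$ is stable. Choose $r_\nu\in\mathcal X^\perp$ with $r_\nu^\top D_\mu w=\delta_{\mu\nu}$, and set

$$W_\varepsilon:=W_0+E_\varepsilon+w\Big(\varepsilon^{-1}c+\sum_\nu\sigma_\nu r_\nu\Big)^\top,\qquad E_\varepsilon:=\varepsilon\sum_\nu u_\nu r_\nu^\top .$$

Then $W_\varepsilon X=H$. Define $R$ and $R_\varepsilon$ as in Lemma 2 and its proof. We have $Rw=Dw/z$ and

$$R_\varepsilon w=Rw+R_\varepsilon E_\varepsilon Rw=(Dw+\varepsilon R_\varepsilon u_\mu)/z .$$

Since $c^\top Dw=0$, the matrix determinant lemma gives

$$\det(z-D_\mu W_\varepsilon)\ \longrightarrow\ \chi_u\big[(z-\sigma_\mu)\chi_o-\chi_o\,c^\top Ru_\mu\big].$$

By observability, $\chi_o\,c^\top Ru_\mu$ ranges over all polynomials of degree less than $\deg\chi_o$ as $u_\mu$ varies. We can thus choose $\sigma_\mu$ and $u_\mu$ so that the bracket is a power of $z$. Every limit is then stable, and $W_\varepsilon$ stores the memories for small $\varepsilon$. ∎

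### The capacity result

We use a special case of Bourgain, Vu & Wood (2010, Corollary 1.2): *a $j\times j$ matrix with one row of ones, whose other entries are independent Bernoulli$(p)$ variables, is singular with probability at most $(\sqrt{\max\{p,1-p\}}+o(1))^j$.*

*Proof of Theorem 3.* By this bound, $\xi^1,\dots,\xi^{n+1}$ are affinely independent with probability tending to one. We work on this event. A matrix that stores a family also stores its subfamilies, so part 3 follows from Proposition 1.

For part 2, take $P=n-2$. Deleting one neuron leaves a square matrix of signatures of order $n-1$. A union bound over the $n$ deletions gives Assumption 2.1, so $P^\star\ge n-2$ by Theorem 1. A matrix that stores $n+1$ affinely independent memories acts as $\alpha$ on their differences, which span $\mathbb R^n$. It then equals $\alpha I$, which forces $b=0$. Conversely, if $b=0$, then $\alpha I$ satisfies (1) for every pattern.

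For part 1, consider all $P$ with $\kappa n/2\le P\le n-3$. Any $P+1$ of the first $P+3$ signatures are independent, except with probability exponentially small in $n$. Next fix $\mu\le P$ and condition on $\xi^\mu$. If a level of $\xi^\mu$ has at least $P+3$ neurons, take the first $P+3$ of them. After the coordinate $\xi^\mu$ is dropped, any $P$ of their signatures form a $P\times P$ matrix to which the bound applies.

There are $O(n^5)$ events in total. So, with probability tending to one, Assumption 2 holds for every $P$ in this range that satisfies $\min_{\mu\le P}m^\mu\ge P+3$. Here we use that Assumption 2.2 implies Assumption 2.1.

Let $\Delta:=\sqrt{2p(1-p)n\log n}$. The variables $m^\mu$ are independent. For fixed $t>0$, the standard moderate deviation estimate for the binomial distribution gives

$$\Pr(m^\mu\le\kappa n-t\Delta)=n^{-t^2+o(1)}.$$

If $t>1$, then with probability tending to one no $\mu\le n$ satisfies this inequality, so $P^\circ\ge\lfloor\kappa n-t\Delta\rfloor$. If $t<1$, then with probability tending to one some $\mu\le\kappa n/2$ satisfies it, so $P^\circ\le\kappa n-t\Delta$. Hence $P^\circ=\kappa n-(1+o(1))\Delta$ in probability.

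In particular, $P=P^\circ-3$ lies in the range above, and Theorem 1 gives $P^\star\ge P^\circ-3$. If the first $P^\circ+2\le n+1$ memories could be stored, Proposition 1 would give $m^\mu\ge P^\circ+1$ for all $\mu\le P^\circ+2$. This contradicts the definition of $P^\circ$. ∎
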